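\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\be}{\mathbf e}
\newcommand{\pr}[2]{(#1\,|\,#2)}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\title{On the converse to explicit solvability of quadratic BSDEJs:\\ a characterization of affine Volterra processes with jumps and applications}
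\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine Volterra processes give rise to quadratic BSDEs with jumps (BSDEJs) whose solutions are linear in the forward curve. We prove a converse and determine the class exactly. Let $X$ be an $\R^d_+$-valued process in an arbitrary filtration, with square-integrable paths of at most exponential growth in mean square. Assume that its forward curve has no downward jumps and that its values generate the orthant. Then the entropic BSDEJs with linear running cost have solutions linear in the forward curve, with a time-homogeneous weight, if and only if $X$ solves an affine stochastic Volterra equation with admissible parameters. In this equation each coordinate carries at most one Brownian motion. The kernel is diagonal, and its entries are exponentially tilted potential measures of subordinators. The mean jumps are dominated by the cross drift and by the L\'evy measures of these subordinators. Every admissible parameter set and input defines a process, unique in law. As an application, under the same assumptions, the Markowitz problem has a time-homogeneous closed-form solution for all small risk premia exactly when the market is a multivariate Volterra--Heston market with variance jumps and constant leverage.
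\end{abstract}

\section{Introduction}

Backward stochastic differential equations of quadratic growth describe the value of many portfolio problems in incomplete markets. Their theory goes back to Kobylanski \cite{Kob} and, with jumps, to Morlais \cite{Mor}. Closed forms are rare. Richter \cite{Ric} obtained them when the forward process is affine and Markovian. Dro and Gnabeyeu \cite{DG} extended this to affine Volterra processes with jumps \cite{ALP,BLP}, a class that contains the rough Heston variance \cite{ER}. Their solution is the integral of the forward curve against a deterministic weight, which is read from a Riccati--Volterra equation. They use it to solve the Markowitz problem, following \cite{HW,AMP}.

\medskip\noindent
These works fix a model and verify a formula. It is natural to ask which other processes would allow the same formula. For Markov processes the answer is the theorem of Kawazu and Watanabe \cite{KW} and Duffie, Filipovi\'c and Schachermayer \cite{DFS}: an exponential-affine transform forces affine dynamics, and the possible parameters are given by necessary and sufficient admissibility conditions.

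For processes with memory, the closest result is due to Gatheral and Keller-Ressel \cite[Theorem 2.6]{GKR}. They consider a scalar variance in the filtration of one Brownian motion, with a nonnegative loading that decreases with maturity, and with constant leverage. They show that an affine cumulant generating function forces the loading to be $\sqrt{V_t}\,\kappa(T-t)$. They do not determine for which $\kappa$ a nonnegative process exists. G\"unther, Kruse, Overbeck and Schmidt \cite{GKOS} characterize path-dependent semimartingales whose transform is affine in the past trajectory. Sufficient conditions for existence on the orthant appear in \cite{ALP,AJ,CT,Alf,AAS,KK}, and the search for suitable matrix kernels is left open in \cite[Remark 2.10]{AAS}. Xu \cite{Xu2} parametrizes scaling limits of multivariate Hawkes processes by matrix-valued Bernstein functions.

\medskip\noindent
Our main contribution is a counterpart of the theorem of \cite{DFS} on $\R^d_+$ for processes with memory (Theorem \ref{thm:main}). We assume second moments, time homogeneity, absence of downward jumps, and that the values of the process generate the orthant. No equation is postulated. The filtration is arbitrary, the process need not be a semimartingale, and its forward curve may a priori be driven by infinitely many Brownian motions and by jumps of any shape. We show that explicit solvability of one family of BSDEJs, the entropic one, forces an affine Volterra equation, and we give necessary and sufficient conditions on its parameters.

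Some features of the model of \cite{DG} thus turn out to be necessary: the diagonal kernel, and the single Brownian motion per coordinate. Others can be relaxed in exactly one way. Completely monotone kernels are replaced by renewal kernels, and drifts and jumps may act with a delay. The theorem also shows that, with common jumps, the sign condition imposed on the drift matrix in \cite{DG} must be strengthened. Under the stronger condition, we obtain global solvability of their Markowitz Riccati--Volterra system for $\rho_i^2\le\frac12$. This answers the question that closes \cite{DG} for that system, though not for their general generator.

\medskip\noindent
As an application, we prove a converse for mean-variance selection (Theorem \ref{thm:mv}). Under the same assumptions, suppose that for all small risk premia the value is log-linear in the forward variance and the efficient portfolio is a deterministic multiple of the distance to the target. Then the variance is an affine Volterra process, each stock is correlated only with the noise of its own variance, and this correlation is constant.

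\medskip\noindent
Several ideas are borrowed. Linearity in the forward curve is the notion of affinity used in \cite{GKR}. The cone of Section \ref{sec:cone} is a controlled version of the state space defined through resolvents by Cuchiero and Teichmann \cite{CT}. Passing from positive resolvents to a Bernstein function is a classical device of potential theory \cite{BF}. Approximation by Hawkes processes comes from \cite{JR}, and the kernels in conditions (a)--(b) below are of the type found in \cite{Xu2}.

\medskip\noindent
\textbf{Organization of the Work.} Section \ref{sec:not} fixes notation and defines admissible parameters. Section \ref{sec:main} explains the mechanism in two special cases and states the characterization. Section \ref{sec:mv} treats the Markowitz problem, and Section \ref{sec:ex} gives examples. The proofs are in Section \ref{sec:proofs}, and the Riccati--Volterra equations are solved in Appendix \ref{app}.

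\section{Notations and admissible affine Volterra processes with jumps}\label{sec:not}

\subsection{Notations}

\noindent$\bullet$ For $x\in\R^d$, $|x|=\sum_i|x_i|$. The canonical basis is $(\be_j)$. Inequalities and squares of vectors are componentwise. We put $\chi(x)=e^{-x}-1+x$.

\noindent$\bullet$ For $\gamma>0$, $H=L^2(\R_+,e^{-2\gamma t}dt;\R^d)$, with norm $\|\cdot\|$ and nonnegative cone $H_+$. We increase $\gamma$ whenever convenient.

\noindent$\bullet$ $\cD$ is the space of continuous, compactly supported maps $\R_+\to\R^d$, and $\cD^T$ consists of those vanishing on $[T,\infty)$. A subscript $+$ denotes nonnegative elements. For bounded, compactly supported $w$ and $g\in H$, we set $\pr wg=\int_0^\infty w\cdot g\,dt$.

\noindent$\bullet$ For $t\ge0$, $S_tg=g(t+\cdot)$ and $S_{-t}g=g(\cdot-t)1_{[t,\infty)}$. Thus $\|S_tg\|\le e^{\gamma t}\|g\|$ and $\|S_{-t}g\|=e^{-\gamma t}\|g\|$.

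\noindent$\bullet$ Kernels and drifts are measures $m$ on $[0,\infty)$ whose Laplace transform $\hat m(p)$ is finite for large $p$. Functions are identified with absolutely continuous measures. $\cM$ is the set of such measures with values in $\R^d_+$.

\noindent$\bullet$ Filtrations satisfy the usual conditions, and $\cF_0$ need not be trivial. For processes, ``a.e.'' refers to $\P\otimes dt$. Predictable brackets are denoted by $\langle\cdot,\cdot\rangle$.

\subsection{Preliminaries and admissible parameters}

A \emph{factor process} is a predictable $\R^d_+$-valued process $X$ such that $\E\|X\|^2<\infty$ for some $\gamma$. We denote by $\xi_t=\E[X|\cF_t]$ the associated c\`adl\`ag $H$-valued martingale. It coincides with $X$ on $[0,t]$. The \emph{forward curve} is $g_t=S_t\xi_t$, so that $g_t(s)=\E[X_{t+s}|\cF_t]$.

\begin{Assumption}\label{ass}
\emph{(i)} Almost surely, $\Delta\xi_t\in H_+$ for all $t>0$.

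\emph{(ii)} If $v\in\R^d$ and $v\cdot X\ge0$ a.e., then $v\in\R^d_+$.
\end{Assumption}

Condition (i) corresponds to the nonnegative jump sizes of \cite{DG}. Condition (ii) says that the essential range of $X$ generates $\R^d_+$ as a closed convex cone. It implies that this range spans $\R^d$. For $d=1$ it only says that $X\not\equiv0$. Neither condition can be dropped (Section \ref{sec:ex}).

A \emph{renewal kernel} is a nonnegative measure $K$ such that, for large $p$, $\hat K=1/\Phi$ with
\begin{equation}\label{eq:Phi}
\Phi(p)>0,\qquad \Phi'(p)=a+\int_{(0,\infty)}ue^{-pu}\,\Pi(du),\qquad a\ge0,\quad\Pi\ge0 .
\end{equation}
In other words, $\Phi(\gamma+\cdot)$ is a nonzero Bernstein function for some $\gamma$, and $e^{-\gamma t}K(dt)$ is the potential measure of a killed subordinator. Every $\Phi$ as in \eqref{eq:Phi} defines such a kernel, because the reciprocal of a nonzero Bernstein function is completely monotone \cite{SSV}.

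\begin{Definition}\label{def:adm}
A parameter set $(K,D,\sigma,\nu)$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(a)] $K=\diag(K_1,\dots,K_d)$, where $K_i$ is a renewal kernel with data $\Phi_i,\Pi_i$.
\item[(b)] $D$ is a matrix of nonnegative measures with zero diagonal, and $K_i(\{0\})D_{ij}(\{0\})=0$. Then $\hat K(p)\hat D(p)\to0$ as $p\to\infty$, so that
\[
R=\sum_{n\ge0}(K*D)^{*n}*K\quad\text{satisfies}\quad \hat R^{-1}=A:=\diag(\Phi_i)-\hat D\quad\text{for large }p .
\]
\item[(c)] For each $j$, $\sigma_j\ge0$, and $\nu_j$ is a measure on $\cM\setminus\{0\}$ with
\[
\int\eta^i\,\nu_j(d\eta)\le D_{ij}\quad(i\ne j),\qquad \int\eta^j\,\nu_j(d\eta)\le\Pi_j\quad\text{on }(0,\infty).
\]
\item[(d)] For some $\gamma$, $k_j:=\sigma_jR\,\be_j\in H$ and $\int\|R*\eta\|^2\,\nu_j(d\eta)<\infty$ for each $j$.
\end{itemize}
An \emph{input} is a measure $\mu\in\cM$ such that $R*\mu\in H$ for some $\gamma$.
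\end{Definition}

\begin{Definition}
A factor process $X$ is an \emph{affine Volterra process} with these parameters if, possibly after adjoining an independent Brownian motion to the space, the identity
\begin{equation}\label{eq:SVE}
X=R*\mu+\sum_j\int_0^\infty S_{-s}k_j\sqrt{X^j_s}\,dW^j_s+\int_0^\infty\!\!\int_\cM S_{-s}(R*\eta)\,\tilde N(ds,d\eta)
\end{equation}
holds in $H$. Here $\mu$ is an $\cF_0$-measurable input, $W$ is a standard $d$-dimensional Brownian motion, and $\tilde N$ is a compensated point measure with compensator $\sum_jX^j_s\,\nu_j(d\eta)\,ds$.
\end{Definition}

Stopping the integrals in \eqref{eq:SVE} at $t$ gives $\xi_t$. Taking Laplace transforms and multiplying by $\hat KA$ gives the familiar diagonal form
\[
\hat X(p)=\hat K(p)\Big(\hat\mu(p)+\hat D(p)\hat X(p)+\int_0^\infty e^{-ps}\sigma\sqrt{\diag X_s}\,dW_s+\int_0^\infty\!\!\int_\cM e^{-ps}\hat\eta(p)\,\tilde N(ds,d\eta)\Big),
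\]
where $\sigma=\diag(\sigma_j)$. The diagonal part of the drift is absorbed in $K$.

\section{Explicit solvability of quadratic BSDEs with jumps}\label{sec:main}

Let $f\in\cD^T_+$. The simplest equation of \cite{DG} has terminal value $0$ and generator
\[
-f(t)\cdot X_t+\tfrac12z^\top z+\int\big(e^{u(e)}-1-u(e)\big)\,\pi(X_t,de),
\]
where $\pi(X_t,de)$ is the jump intensity. We call it \emph{entropic}. In terms of $\Gamma=e^Y$ it makes sense in any filtration:
\[
d\Gamma_t=\Gamma_{t-}\big(f(t)\cdot X_t\,dt+dL_t\big),\qquad\Gamma_T=1,\qquad L\text{ a local martingale}.
\]
Its only bounded solution is $\Gamma_t=\E[\exp(-\int_t^Tf\cdot X\,ds)|\cF_t]$.

\begin{Definition}
A pair $(f,w)\in\cD_+\times\cD$ is \emph{explicit} for $X$ if, for all $t\ge0$,
\begin{equation}\label{eq:explicit}
\log\E\Big[\exp\Big(-\int_t^\infty f(s)\cdot X_s\,ds\Big)\Big|\cF_t\Big]=-\int_t^\infty w(s)\cdot\E[X_s|\cF_t]\,ds=-\pr{S_tw}{g_t}.
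\end{equation}
The process $X$ is \emph{explicit} if there is a map $G:\cD_+\to\cD$, commuting with all $S_t$, $t\geq0$, such that every pair $(f,Gf)$ is explicit.
\end{Definition}

Commutation with shifts expresses time homogeneity. No continuity of $G$ is assumed. The formula of \cite[Theorem 3.3]{DG} also contains a deterministic term, due to jumps of constant intensity. Such a term is covered by adjoining the coordinate $X^0\equiv1$. Assumption \ref{ass}(ii) then says that the essential range of the original process has closed convex hull $\R^d_+$.

The next two subsections are heuristic and are not used in the proofs.

\subsection{Intuition from the scalar Brownian case}

Let $X_t=g(t)+\int_0^tk(t-s)\sqrt{X_s}\,dW_s$. A change of measure turns the mean of $X$ into the solution of $x=g+u\,k*x$, for any real $u$. All these solutions must be nonnegative. A large $u$ of the right sign pushes the forward curve in the direction of $k$, up to sign. Hence $k$ is itself a possible initial curve. Taking $g=nk$ and $u=-n$ shows that $n\hat k/(1+n\hat k)$ is completely monotone. Therefore $n/(1+n\hat k)$ is a Bernstein function, and so is its limit $1/\hat k$. This is condition (a).

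\subsection{Intuition from the pure jump case}

Suppose that the forward curve jumps by $y$ at rate $X_t\Lambda(dy)$, with $\Lambda$ finite and of mean $M$. A change of measure can switch the jumps off, leaving $x=g-M*x$. So $g-P*g\ge0$ for every reachable curve $g$, where $P$ is the resolvent of $M$. The jumps $y$ are limits of multiples of reachable curves. Hence $X$ is the intensity of a Hawkes process with random excitations $y-P*y\ge0$, whose mean is $P$. In the limit of infinite activity, this identity between $P$ and the mean excitation becomes the inequality (c).

\subsection{General case and main result}

\begin{Theorem}[Characterization of explicit processes]\label{thm:main}\
\begin{enumerate}
\item Let $X$ be a factor process satisfying Assumption \ref{ass}. If $X$ is explicit, then it is an affine Volterra process with admissible parameters.
\item Given admissible parameters, an affine Volterra process exists for every deterministic input. There is also one, with a random input, that satisfies Assumption \ref{ass}.
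\item Every affine Volterra process with admissible parameters is explicit. The weight $w=Gf$ is the unique compactly supported bounded solution of
\begin{equation}\label{eq:Ric}
w^j(t)=f^j(t)-\tfrac12\pr{S_tw}{k_j}^2-\int\chi\big(\pr{S_tw}{R*\eta}\big)\,\nu_j(d\eta),\qquad 1\le j\le d,
\end{equation}
such that $\pr{S_tw}{R*\eta}\ge0$ for all $t$ and all inputs $\eta$. The law of $X$ is determined by the parameters and the law of $\mu$. It is infinitely divisible if $\mu$ is deterministic.
\end{enumerate}
\end{Theorem}

\noindent\emph{Sketch of Proof:} A contraction argument shows that the weights $Gf$ fill a set large enough to identify the characteristics of $\xi$, which must be linear in $X$ (Proposition \ref{prop:char}). Changes of measure then produce an invariant cone of forward curves. It contains all directions of the noise, and this forces admissibility (Proposition \ref{prop:adm}). Existence follows from a Hawkes approximation (Proposition \ref{prop:exist}). The complete proof is in Section \ref{sec:proofs}.

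\medskip
Even without jumps, the argument identifies the matrix kernels that are compatible with the orthant.

\begin{Corollary}\label{cor:kernel}
Let $\kappa$ be a $d\times d$ kernel with nonzero columns in $H$, and consider
\[
X_t=g(t)+\int_0^t\kappa(t-s)\sqrt{\diag X_s}\,dW_s .
\]
This equation is solved, for some $\cF_0$-measurable $g$, by a factor process satisfying Assumption \ref{ass}(ii) if and only if, up to the signs of its columns, $\kappa$ is a kernel $R$ as in Definition \ref{def:adm}(a)--(b). In that case, with the signs so chosen, the initial curve of such a solution has the form $\kappa*\mu$ with $\mu\in\cM$. Every deterministic curve of this form in $H$ yields a solution that is a factor process.
\end{Corollary}

\noindent\textbf{Proof:} By Proposition \ref{prop:adm}, $\kappa\be_j=\pm\sigma_jR\be_j$ with $\sigma_j>0$, and $g=R*\mu$. Conditions (a)--(b) are preserved when the rows of $A$ are multiplied by positive constants, so we may take $\sigma_j=1$. The converse is Theorem \ref{thm:main}(2). \hfill$\Box$

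\section{Applications to the continuous-time mean-variance problem}\label{sec:mv}

\subsection{Formulation of the market model}

Let $X$ be a factor process, and let $B$ be a standard $d$-dimensional Brownian motion in the same filtration. Nothing is assumed about their joint law. The interest rate is zero. Given a risk premium $\theta\in\cD$, the $i$th stock has return
\[
\theta_i(t)X^i_t\,dt+\sqrt{X^i_t}\,dB^i_t .
\]
Put $\lambda^i_t=\theta_i(t)\sqrt{X^i_t}$. As in \cite[Proposition 4.2]{DG}, the Markowitz problem is governed by the Riccati BSDEJ
\begin{equation}\label{eq:MV}
d\Gamma_t=\Gamma_{t-}\Big(\sum_i(\lambda^i_t+\beta^i_t)^2\,dt+dL_t\Big),\qquad\beta^i_t=\frac{d\langle L,B^i\rangle_t}{dt},\qquad0<\Gamma\le1,
\end{equation}
where $L$ is a local martingale and $\Gamma=1$ after the horizon. The frontier is read from $\Gamma_0$ and the feedback control from $\lambda+\beta$. We take \eqref{eq:MV} as the definition of a solution. The verification step is carried out in \cite{DG} under an exponential moment condition, and we do not revisit it.

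A triple $(\theta,\pi,w)\in\cD^3$ is a \emph{closed-form solution} if $\Gamma_t=\exp(-\pr{S_tw}{g_t})$ solves \eqref{eq:MV} and
\begin{equation}\label{eq:pi}
\lambda^i_t+\beta^i_t=\pi_i(t)\sqrt{X^i_t}\quad\text{a.e.}
\end{equation}
The amount held in stock $i$ is then $\pi_i(t)$ times the gap between the target and the current wealth. This is the form obtained in \cite{HW,AMP,DG}.

\subsection{Markets with a closed-form efficient portfolio}

\begin{Theorem}\label{thm:mv}
Let $X$ be a factor process satisfying Assumption \ref{ass}. The following are equivalent.
\begin{itemize}
\item[(A)] There is a set $\mathcal T$ of closed-form solutions, with $S_t\mathcal T=\mathcal T$ for all $t\ge0$, in which, for each $T$, every $\theta\in\cD^T$ of sufficiently small supremum norm occurs.
\item[(B)] $X$ is an affine Volterra process with admissible parameters, and there are constants $\rho_i\in[-1,1]$ such that
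\[
d\langle B^i,W^j\rangle_t=\rho_i1_{\{i=j\}}\,dt\quad\text{on }\{\sigma_jX^j_t>0\}.
\]
\end{itemize}
Under (B), closed-form solutions are given by $w=G(\pi^2)$ and $\theta_i(t)=\pi_i(t)+\rho_i\pr{S_tw}{k_i}$, for $\pi\in\cD$. If $\rho_i^2\le\frac12$ for all $i$, every $\theta\in\cD$ is obtained in this way.
\end{Theorem}

Thus the correlation structure postulated in \cite{DG} is the only one for which a solution of this form exists. The proof is in Section \ref{sec:pfmv}.

\section{Examples and role of the assumptions}\label{sec:ex}

\noindent\textbf{1. The model of \cite{DG}.} Take constant volatility coefficients and no jumps of constant intensity. The kernels $K_i$ are completely monotone and locally square integrable, so $1/\hat K_i$ is a Bernstein function \cite{SSV}. Put $\Phi_i=1/\hat K_i-D_{ii}$, and regard the off-diagonal drifts and the jump sizes $\eta(e)$ as atoms at $0$. Admissibility reduces to
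\begin{equation}\label{eq:cross}
D_{ij}\ge\int_E\eta^i(e)\,\nu_j(de),\qquad i\ne j .
\end{equation}
For $K_i\equiv1$ this is the condition of \cite{DFS}. Only $D_{ij}\ge0$ is required in \cite{DG}. If all $\sigma_i>0$, then \eqref{eq:cross} is necessary for the existence of a factor process that solves the equation and satisfies Assumption \ref{ass}(ii). Indeed, Proposition \ref{prop:adm} applies, the curves $k_j$ determine $A$ up to positive row factors, and (c) is invariant under these.

\medskip\noindent\textbf{2. Monotonicity of the kernel is neither sufficient nor necessary.} For $\kappa(t)=e^{-t^2}$ we have $1/\hat\kappa(p)=p+2/p+O(p^{-3})$. Under \eqref{eq:Phi}, $\Phi(p)-ap$ is nondecreasing, so $\kappa$ is not a renewal kernel. By Corollary \ref{cor:kernel}, the scalar square-root equation with this kernel has no nonzero solution among factor processes. On the other hand, $\Phi(p)=p+1-e^{-p}$ gives a bounded renewal kernel that decreases on $[0,1]$ and increases just after $1$.

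\medskip\noindent\textbf{3. Delayed jumps.} Let $d=1$, $\sigma=0$ and $\Phi(p)=p^\alpha$ with $0<\alpha<1$. Let $\eta(du)=1_{[0,r]}(u)\,du$, where $r$ has intensity $c\,r^{-2-\alpha}dr$. Condition (d) holds, since $\|R*\eta\|^2$ is bounded and is $O(r^{1+2\alpha}+r^2|\log r|)$ as $r\to0$. Condition (c) holds exactly when $c\le\alpha(1+\alpha)/\Gamma(1-\alpha)$. The case of equality is the type of equation found by Xu \cite{Xu1} for local times of spectrally positive stable processes.

\medskip\noindent\textbf{4. Assumption \ref{ass}(i) cannot be dropped.} Let $X_t=1_{\{t\le\tau\}}$ in its own filtration, with $\tau$ standard exponential. Put $v(t)=-\log\E[\exp(-\int_t^\tau f\,ds)\,|\,\tau>t]$. Then \eqref{eq:explicit} holds with $w=v-v'$. So $X$ is explicit, but it is not infinitely divisible.

\medskip\noindent\textbf{5. Assumption \ref{ass}(ii) cannot be dropped.} For a planar Brownian motion $Z$, the process $X=(Z_1^2,Z_2^2,(Z_1+Z_2)^2,1)$ is a linear image of a Wishart process together with a constant, and is explicit. The density of $\langle X^1,X^3\rangle$ takes negative values. This is impossible in \eqref{eq:SVE}, where $k_j\ge0$.

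\section{Technical proofs of the results}\label{sec:proofs}

\subsection{Preliminary lemmas}

A \emph{L\'evy pair} $(Q,\Lambda)$ consists of a trace-class covariance $Q$ on $H$ and a measure $\Lambda$ on $H\setminus\{0\}$ with $\int\|y\|^2\Lambda(dy)<\infty$. We write $Q(w,w')$ for the covariance of the functionals $\pr w\cdot$ and $\pr{w'}\cdot$, and we define $Qw\in H$ by $\pr{w'}{Qw}=Q(w,w')$. The \emph{exponent} of the pair is
\[
\Psi(w)=\tfrac12Q(w,w)+\int\chi\big(\pr wy\big)\,\Lambda(dy)\in[0,\infty].
\]

The square-integrable martingale $\xi$ has predictable characteristics, namely the covariation of $\xi^c$ and the compensator of its jumps \cite{Met,JS}. Split them into a part that is absolutely continuous in time and a singular part. The increments of $\xi$ after time $t$ vanish on $[0,t]$. Hence the density of the first part is the image under $S_{-t}$ of a L\'evy pair $(Q_{\omega,t},\Lambda_{\omega,t})$, with exponent $\Psi_{\omega,t}$. We say that $X$ has \emph{linear characteristics} if the singular part vanishes and, for fixed L\'evy pairs $(Q_j,\Lambda_j)$,
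\[
(Q_{\omega,t},\Lambda_{\omega,t})=\sum_jX^j_t\,(Q_j,\Lambda_j)\quad\text{a.e.}
\]

\begin{Lemma}\label{lem:basic}
\emph{(a)} Let $w$ be bounded with compact support, and let $\alpha$ be predictable with locally integrable paths. Then $\exp(-\pr w{\xi_t}-\int_0^t\alpha_s\,ds)$ is a local martingale if and only if $\langle\pr w\xi\rangle$ is absolutely continuous and $\alpha_t=\Psi_{\omega,t}(S_tw)$ a.e.

\emph{(b)} Let $(w_l)\subset\cD$ separate the points of $H$, and let $\epsilon_n>0$. Let $\mathcal W$ be the set of all sums $\sum_{l\le n}a_lw_l$, $n\geq1$, with rational $a_l\in(0,\epsilon_n)$. Two L\'evy pairs whose exponents are finite and equal on $\mathcal W$ coincide.

\emph{(c)} Let $(K,D,\sigma,\nu)$ be admissible, and let $\Lambda_j$ be the image of $\nu_j$ under $\eta\mapsto R*\eta$. A factor process satisfies \eqref{eq:SVE} if and only if $\xi_0=R*\mu$ and it has linear characteristics $(k_j\otimes k_j,\Lambda_j)$.
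\end{Lemma}

\noindent\textbf{Proof:} (a) By It\^o's formula, the local martingale property means that the increasing process $\frac12\langle\pr w{\xi^c}\rangle+\sum_{s\le\cdot}\chi(\pr w{\Delta\xi_s})$ has compensator $\int_0^\cdot\alpha_s\,ds$. Since $\chi>0$ away from $0$, this is equivalent to the stated conditions.

(b) Each pair defines a centered infinitely divisible law on $H$. The two-sided Laplace transforms of their images under $(\pr{w_l}\cdot)_{l\le n}$ are finite on an open cube, by convexity, and agree there, by continuity. So the images agree for all $n$. Hence the two laws agree, and so do their L\'evy--Khintchine pairs.

(c) Only the ``if'' part needs proof. The nonzero $k_j$ are linearly independent because $\hat R(p)$ is invertible. Choose $u_j\in\cD$ dual to them, and put $M^j=\int\pr{S_{-s}u_j}{d\xi^c_s}$. Then $d\langle M^i,M^j\rangle=1_{\{i=j\}}X^j\,dt$, and $\xi^c-\sum_j\int S_{-s}k_j\,dM^j_s$ has zero bracket. An independent Brownian motion allows us to write $dM^j=\sqrt{X^j}\,dW^j$ and to supply the remaining $W^j$. Finally, $\eta\mapsto R*\eta$ is injective, and we let $N$ count the points $(s,\eta)$ with $R*\eta=S_s\Delta\xi_s\neq0$. \hfill$\Box$

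\begin{Lemma}\label{lem:contr}
Let $\mathcal P\subset\cD\times\cD$ contain $(0,0)$ and be stable under the $S_t$, $t\ge0$. Suppose that for each $T$ there are $C,\delta>0$ such that
\begin{equation}\label{eq:quad}
|(a-b)(0)-(a'-b')(0)|\le C\,(\|b\|_\infty+\|b'\|_\infty)\,\|b-b'\|_\infty
\end{equation}
whenever $(a,b),(a',b')\in\mathcal P$ have all their entries in $\cD^T$, with norm at most $\delta$. Then for each $T$ there is $\epsilon>0$ with the following property. If $(a,b),(a',b')\in\mathcal P$ and $a,a'\in\cD^T$ have norm at most $\epsilon$, then $b,b'\in\cD^T$ and
\begin{equation}\label{eq:third}
\|(a-b)-(a'-b')\|_\infty\le\tfrac13\|a-a'\|_\infty .
\end{equation}
If, for each $T$, all small $a\in\cD^T$ occur, then so do all small $b\in\cD^T$. The same holds with $\cD^T_+$ in place of $\cD^T$, provided $b\le a$ on $\mathcal P$.
\end{Lemma}

\noindent\textbf{Proof:} The function $n(s)=\|S_sb\|_\infty$ is continuous and vanishes for large $s$. Apply \eqref{eq:quad} to the shifts of $(a,b)$ and to $(0,0)$. This gives
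\[
n(s)\le\|S_sa\|_\infty+Cn(s)^2\quad\text{whenever }n(s)\le\delta\text{ and }\|S_sa\|_\infty\le\delta .
\]
First use the constants of a horizon that bounds the support of $b$. Since $S_sa=0$ for $s\ge T$, continuity gives $n(T)=0$.

Now use the constants of $T$, and take $\epsilon\le\min(\delta/2,1/(16C))$. If $a\ne0$, the value $n(s)=2\|a\|_\infty$ is impossible, so $\|b\|_\infty\le2\epsilon$. By \eqref{eq:quad}, the left side of \eqref{eq:third} is at most $\frac14\|b-b'\|_\infty$. The triangle inequality gives \eqref{eq:third}.

Thus $a\mapsto a-b$ is a well-defined contraction $F$ with $F(0)=0$. Decrease $\epsilon$ so that the whole $\epsilon$-ball occurs. For $\|b_0\|_\infty\le\epsilon/2$, the map $a\mapsto b_0+F(a)$ has a fixed point in that ball, and then $(a,b_0)\in\mathcal P$. If $b_0\ge0$ and $F\ge0$, the map preserves the nonnegative part of the ball. \hfill$\Box$

\subsection{From explicit solutions to linear characteristics}

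In this subsection Assumption \ref{ass}(ii) holds, and $\cS$ is a set of explicit pairs containing $(0,0)$, with $S_t\cS=\cS$ for all $t\ge0$. The graph of $G$ is such a set.

\begin{Lemma}\label{lem:local}
Every $(f,w)\in\cS$ satisfies $w\le f$ and
\begin{equation}\label{eq:local}
(f-w)(0)\cdot X_t=\Psi_{\omega,t}(w)\quad\text{a.e.}
\end{equation}
Moreover, $\langle\pr w\xi\rangle$ is absolutely continuous, and $\cS$ satisfies \eqref{eq:quad}.
\end{Lemma}

\noindent\textbf{Proof:} We have $\pr{S_tw}{g_t}=\pr w{\xi_t}-\int_0^tw\cdot X\,ds$. So \eqref{eq:explicit} says that
\begin{equation}\label{eq:mart}
\exp\Big(-\pr w{\xi_t}-\int_0^t(f-w)\cdot X\,ds\Big)=\E\big[e^{-\pr fX}\big|\cF_t\big].
\end{equation}
By Lemma \ref{lem:basic}(a), the bracket is absolutely continuous and $(f-w)(t)\cdot X_t=\Psi_{\omega,t}(S_tw)$ a.e.

By Jensen's inequality, $0\le\pr{S_tw}{g_t}\le\pr{S_tf}{g_t}$. The same holds for left limits, so the jump of $\pr w\xi$ at $t$ is at least $-\pr{S_tf}{S_t\xi_{t-}}$. Therefore, a.e., $\pr{S_tw}y\ge-\pr{S_tf}{g_t}$ for $\Lambda_{\omega,t}$-almost all $y$.

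For each rational $r\ge0$, apply these two facts to a pair of $\cS$ whose image under $S_r$ is $(f,w)$. For a.e.\ $(\omega,t)$ and all rational $r<t$, they then hold with $S_{t-r}f$, $S_{t-r}w$ and $(f-w)(t-r)$ in place of $S_tf$, $S_tw$ and $(f-w)(t)$. Let $r\uparrow t$. Since $\chi(x)\le e^bx^2/2$ for $x\ge-b$, $b\geq0$, dominated convergence gives \eqref{eq:local}. We also get $\pr wy\ge-\pr f{g_t}$ for $\Lambda_{\omega,t}$-almost all $y$. As $\Psi_{\omega,t}\ge0$, Assumption \ref{ass}(ii) gives $w(0)\le f(0)$, and shifting gives $w\le f$.

Let $E_c$ be the set of $(\omega,t)$ where $\operatorname{tr}Q_{\omega,t}+\int\|y\|^2\Lambda_{\omega,t}(dy)+\|g_t\|\le c$. Fix $c$ so large that the essential range of $X$ on $E_c$ spans $\R^d$. For $x,x'\ge-b$ we have $|\chi(x)-\chi(x')|\le e^b(|x|+|x'|)|x-x'|$. So for two pairs with entries in the unit ball of $\cD^T$,
\[
\big|\big((f-w)(0)-(f'-w')(0)\big)\cdot X_t\big|\le C_{c,T}\,(\|w\|_\infty+\|w'\|_\infty)\|w-w'\|_\infty\quad\text{a.e.\ on }E_c .
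\]
The inequality extends to the essential range of $X$ on $E_c$, which proves \eqref{eq:quad}. \hfill$\Box$

\begin{Proposition}\label{prop:char}
Suppose that, for each $T$, all small $f\in\cD^T_+$ occur in $\cS$. Then all small $w\in\cD^T_+$ occur, and $X$ has linear characteristics.
\end{Proposition}

\noindent\textbf{Proof:} The first claim follows from Lemmas \ref{lem:contr} and \ref{lem:local}. Hence there is a countable set $\mathcal W\subset\cD_+$, as in Lemma \ref{lem:basic}(b), all of whose elements occur. It separates points, and $\langle\pr w\xi\rangle$ is absolutely continuous for $w\in\mathcal W$. So the singular part of the characteristics vanishes.

Outside one null set, \eqref{eq:local} holds for all $w\in\mathcal W$. Choose $d$ points $(\omega_l,t_l)$ outside it at which $X$ takes linearly independent values $x_l$. At any other such point, write $X_t=\sum_l\alpha_lx_l$. Then $\Psi_{\omega,t}=\sum_l\alpha_l\Psi_{\omega_l,t_l}$ on $\mathcal W$. Move the terms with $\alpha_l<0$ to the left and apply Lemma \ref{lem:basic}(b). The same linear relation then holds between the L\'evy pairs.

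Thus $(Q_{\omega,t},\Lambda_{\omega,t})=\sum_jX^j_t(Q_j,\Lambda_j)$, where $Q_j$ is symmetric and $\|y\|^2\Lambda_j(dy)$ is a finite signed measure. Apply Assumption \ref{ass}(ii) to the vectors $(Q_j(w,w))_j$ and $(\int_E\|y\|^2\Lambda_j(dy))_j$, for $E$ Borel. It shows that each $(Q_j,\Lambda_j)$ is nonnegative. \hfill$\Box$

\subsection{The invariant cone}\label{sec:cone}

Fix L\'evy pairs $(Q_j,\Lambda_j)$. Let $\cU_j\subset H$ be the set of curves
\[
Q_ju+\int\phi(y)\,y\,\Lambda_j(dy),
\]
where $u\in\cD$ and $\phi\ge-1$ is bounded, Borel and zero near $y=0$. A \emph{control} is a step function $m=(m_j(s))_j$ on $\R_+$, with finitely many steps and $m_j(s)\in\cU_j$. For $g\in H$, the linear Volterra equation
\[
x=g+\sum_j\int_0^\infty S_{-s}m_j(s)\,x^j(s)\,ds
\]
has a unique solution $x^{g,m}\in L^2_{\rm loc}$, which depends linearly and continuously on $g$. Define
\[
\cC=\{g\in H:\ x^{g,m}\ge0\text{ for every control }m\}.
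\]
This is a closed convex cone contained in $H_+$. Concatenating controls shows that, for $g\in\cC$ and $T\ge0$,
\begin{equation}\label{eq:flow}
S_Tg+\sum_j\int_0^TS_{T-s}m_j(s)\,(x^{g,m})^j(s)\,ds\in\cC .
\end{equation}
If $f$ is bounded and vanishes on $[T,\infty)$, the dual equation
\begin{equation}\label{eq:dual}
w^j(s)=f^j(s)+\pr{S_sw}{m_j(s)}
\end{equation}
has a unique bounded solution vanishing on $[T,\infty)$. By Fubini's theorem, $\pr wg=\pr f{x^{g,m}}$. So $g\in\cC$ if and only if $\pr wg\ge0$ for all the solutions $w$ with $f\ge0$.

\begin{Lemma}\label{lem:gir}
Let $X$ be a factor process with linear characteristics. Let $L$ be a locally square-integrable martingale on $[0,T]$ with $L_0=0$, $-1\le\Delta L\le C$ and $d\langle L\rangle\le C|X|\,dt$. Then $\mathcal E(L)$ is a martingale. Under $\mathbb Q=\mathcal E(L)_T\cdot\P$, the process $\pr w\xi-\langle\pr w\xi,L\rangle$ is a martingale for every bounded $w$ with compact support.
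\end{Lemma}

\noindent\textbf{Proof:} Let $\tau_n=T\wedge\inf\{t:\int_0^t|X|\,ds\ge n\}$. As $\langle L\rangle_{\tau_n}$ is bounded, $\mathcal E(L)_{\tau_n}$ is the density of a probability $\mathbb Q_n$. By Girsanov's theorem \cite[Section III.3]{JS}, the process in the statement, stopped at $\tau_n$, is a local $\mathbb Q_n$-martingale. Its predictable bracket is at most $C_w\int_0^\cdot|X|\,ds$, since the compensator of the jumps is multiplied by at most $1+C$. So it is a martingale.

Take $w=1_{[0,t]}(1,\dots,1)$. Then $\int_0^{t\wedge\tau_n}|X|\,ds\le\pr w{\xi_{t\wedge\tau_n}}$ and $d\langle\pr w\xi\rangle_s\le C'(t-s)|X_s|\,ds$ for $s\le t$. By the Kunita--Watanabe inequality, $z_n(t)=\E^{\mathbb Q_n}\int_0^{t\wedge\tau_n}|X|\,ds$ satisfies
\[
z_n(t)\le\E\int_0^T|X|\,ds+C''\int_0^t\sqrt{t-s}\,dz_n(s).
\]
Use $\sqrt{t-s}\le\epsilon+(t-s)/\epsilon$ with $C''\epsilon=\frac12$, and Gronwall's lemma. This gives $\sup_nz_n(T)<\infty$. Hence $\mathbb Q_n(\tau_n<T)\to0$, so $\E\,\mathcal E(L)_T=1$. Also $\E^{\mathbb Q}\int_0^T|X|\,ds<\infty$ by Fatou's lemma. The bound on the bracket now gives the last claim. \hfill$\Box$

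\begin{Lemma}\label{lem:inv}
If a factor process has linear characteristics $(Q_j,\Lambda_j)$, then $g_t\in\cC$ a.s.\ for every $t$.
\end{Lemma}

\noindent\textbf{Proof:} The shifted process $X_{t+\cdot}$ has the same characteristics, so we may take $t=0$. Since $H$ is separable, it suffices to prove $\pr w{\xi_0}\ge0$ a.s.\ for one solution $w$ of \eqref{eq:dual} with $f\ge0$. Let $u_j,\phi_j$ be the data that define $m_j(s)$. With the convention $0/0=0$, put
\[
\zeta_s=\frac{\sum_jX^j_sQ_j(S_sw,u_j)}{\sum_jX^j_sQ_j(S_sw,S_sw)},\qquad\bar\phi_s=\frac{d\big(\sum_jX^j_s\phi_j\Lambda_j\big)}{d\big(\sum_jX^j_s\Lambda_j\big)} .
\]
Let $L$ be the sum of $\int\zeta\,d\pr w{\xi^c}$ and the compensated sum of the jumps $\bar\phi_s(S_s\Delta\xi_s)$. By the Cauchy--Schwarz inequality, $L$ satisfies the hypotheses of Lemma \ref{lem:gir}. By construction,
\[
d\langle\pr w\xi,L\rangle_s=\sum_jX^j_s\pr{S_sw}{m_j(s)}\,ds=(w-f)(s)\cdot X_s\,ds .
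\]
So $\pr w{\xi_0}$ is the initial value of a $\mathbb Q$-martingale with terminal value $\pr fX\ge0$. Finally, $\mathbb Q=\P$ on $\cF_0$. \hfill$\Box$

\medskip
The next lemma is the key step. It shows that the directions of the noise are themselves possible initial curves.

\begin{Lemma}\label{lem:ray}
Fix $j$. Suppose that $\Lambda_j$ is carried by $H_+$ and that some $g\in\cC$ has $g^j\ne0$. Then $Q_j=k_j\otimes k_j$ for some $k_j\in\cC$, and $\Lambda_j$ is carried by $\cC$.
\end{Lemma}

\noindent\textbf{Proof:} {\sc Step 1} (\emph{Rays of controls}). Let $m\in H$ satisfy $\R_+m\subset\cU_j$. Assume that either $m^j=0$, or $\hat m^j(p)>0$ for arbitrarily large $p$. We claim that $m\in\cC$.

For $u>0$, use the constant control $um$ in position $j$ and $0$ elsewhere. Put $\varrho=ux^j\ge0$. For large $p$,
\begin{equation}\label{eq:rho}
\hat\varrho(p)=\frac{u\,\hat g^j(p)}{1-u\,\hat m^j(p)} .
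\end{equation}
Let $U_p=\int_0^\infty e^{-ps}S_s\,ds$ for $p>\gamma$. Then $pU_p$ converges strongly to the identity as $p\to\infty$. Integrating \eqref{eq:flow} against $e^{-pT}dT$ gives
\begin{equation}\label{eq:avg}
U_pg+\hat\varrho(p)\,U_pm\in\cC\quad\text{whenever }p>\gamma\text{ and }\hat\varrho(p)<\infty .
\end{equation}
If $m^j=0$, divide by $\hat\varrho(p)=u\hat g^j(p)$ and let $u\to\infty$. We get $U_pm\in\cC$ for all $p>\gamma$, hence $m\in\cC$.

Otherwise, choose $p_0>\gamma$ with $\hat m^j(p_0)>0$, and take $u=1/\hat m^j(p_0)$. Let $p_1\ge p_0$ be the largest real zero of $1-u\hat m^j$. It exists because $\hat m^j(p)\to0$. By Landau's theorem \cite[Chapter II, Theorem 5b]{Wid}, the Laplace transform of a nonnegative function is singular at its real abscissa of convergence. Hence $\hat\varrho$ is finite and given by \eqref{eq:rho} on $(p_1,\infty)$. Since $\hat g^j(p_1)>0$, it tends to $+\infty$ as $p\downarrow p_1$. Dividing \eqref{eq:avg} by $\hat\varrho(p)$ gives $U_{p_1}m\in\cC$. As $p_0$ can be taken arbitrarily large, $m\in\cC$.

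\smallskip\noindent{\sc Step 2} (\emph{Brownian part}). If $m\in Q_j\cD$, then $\R m\subset\cU_j$. By injectivity of the Laplace transform, Step 1 applies to $m$ or to $-m$. So every element of the linear space $Q_j\cD$ lies in $\cC\cup(-\cC)$, and in particular has constant sign. The functional $m\mapsto\sum_i\hat m^i(\gamma+1)$ is therefore injective on this space, which has dimension at most one. Since $\cD$ is dense in the dual of $H$, we get $Q_j=k_j\otimes k_j$ with $k_j\in\cC$.

\smallskip\noindent{\sc Step 3} (\emph{Jump part}). Let $y_0\ne0$ lie in the support of $\Lambda_j$, and let $E$ be a small ball around $y_0$. The curve $m=\int_Ey\,\Lambda_j(dy)$ is nonnegative, so Step 1 gives $m\in\cC$. Divide by $\Lambda_j(E)$ and shrink $E$ to obtain $y_0\in\cC$. \hfill$\Box$

\subsection{Necessity of the admissibility conditions}

Both here and in the next subsection we use the following objects. Let $M_n$ be the matrix kernel with columns
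\begin{equation}\label{eq:mn}
m_{n,j}=nk_j+\int_{\|y\|>1/n}y\,\Lambda_j(dy).
\end{equation}
Let $T_ng$ be the solution of $x=g-M_n*x$. Then $T_ng=g-P_n*g$, where $P_n$ is the resolvent of $M_n$. The columns of $P_n$ are the curves $T_nm_{n,j}$.

\begin{Proposition}\label{prop:adm}
A factor process that has linear characteristics and satisfies Assumption \ref{ass} is an affine Volterra process with admissible parameters.
\end{Proposition}

\noindent\textbf{Proof:} By Assumption \ref{ass}, each $\Lambda_j$ is carried by $H_+$, and all components of $\bar g=\E g_0$ are nonzero. By Lemma \ref{lem:inv}, $\bar g\in\cC$. So Lemma \ref{lem:ray} applies to every $j$.

\smallskip\noindent{\sc Step 1} (\emph{Positive resolvents}). We have $-m_{n,j}\in\cU_j$, so $T_ng\ge0$ for all $g\in\cC$. We also have $m_{n,j}\in\cC$. Hence $0\le P_n\le M_n$, and $\hat P_n$ is finite on $(\gamma,\infty)$. From $T_n\bar g\ge0$ we get
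\begin{equation}\label{eq:row}
\big(1-\hat P_{n,ii}(p)\big)\hat{\bar g}^i(p)\ge\sum_{j\ne i}\hat P_{n,ij}(p)\,\hat{\bar g}^j(p)\ge0,\qquad p>\gamma .
\end{equation}
As $\hat P_{n,ii}$ is zero or strictly decreasing, $c_{n,i}:=1-\hat P_{n,ii}(\gamma+1)>0$. The function $\Phi_{n,i}=(1-\hat P_{n,ii})/c_{n,i}$ is nonnegative, nondecreasing and concave on $(\gamma,\infty)$, and it equals $1$ at $\gamma+1$. Thus
\[
\min(1,q)\le\Phi_{n,i}(\gamma+q)\le\max(1,q),\qquad q>0 .
\]

\smallskip\noindent{\sc Step 2} (\emph{Passage to the limit}). Consider the measures $uP_{n,ii}(u)\,du/c_{n,i}$ and, for $j\ne i$, $P_{n,ij}(u)\,du/c_{n,i}$. Their Laplace transforms are bounded in $n$ at each $p>\gamma$, by concavity and by \eqref{eq:row} respectively. By Helly's theorem and the continuity theorem \cite[Section XIII.1]{Fel}, along a subsequence they converge vaguely on $[0,\infty)$, together with their transforms on $(\gamma,\infty)$. Call the limits $a_i\delta_0+u\Pi_i(du)$ and $D_{ij}$. Then $\Phi_{n,i}\to\Phi_i$, where $\Phi_i$ satisfies \eqref{eq:Phi}. This gives (a). Put $A=\diag(\Phi_i)-\hat D$.

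For $g\in\cC$, the nonnegative functions $\diag(c_{n,i})^{-1}T_ng$ have Laplace transforms converging to $A\hat g$. So they converge vaguely to a measure $\cA g\in\cM$, with
\begin{equation}\label{eq:A}
\widehat{\cA g}=A\hat g\ge0 .
\end{equation}
The map $\cA$ is additive, positively homogeneous and vaguely continuous on $\cC$.

\smallskip\noindent{\sc Step 3} (\emph{Condition (b)}). The ratio $\hat D_{ij}(p)/\Phi_i(p)$ decreases to $\epsilon_{ij}=K_i(\{0\})D_{ij}(\{0\})$. By \eqref{eq:A}, $\hat g^i(p)\ge\epsilon_{ij}\hat g^j(p)$ for all $g\in\cC$. Apply this to $g_t$. As $p\to\infty$,
\[
p\,\hat g_t(p)=\E\big[(pU_pX)(t)\,\big|\,\cF_t\big]\longrightarrow X_t\quad\text{in }L^2(\P\otimes e^{-2\gamma t}dt).
\]
Hence $X^i\ge\epsilon_{ij}X^j$ a.e., and Assumption \ref{ass}(ii) forces $\epsilon_{ij}=0$. So $R$ is well defined, and \eqref{eq:A} gives $g=R*\cA g$ for all $g\in\cC$.

\smallskip\noindent{\sc Step 4} (\emph{Conditions (c) and (d)}). For $n\ge l$ we have $m_{n,j}-m_{l,j}\in\cC$. Therefore $T_nm_{l,j}\le T_nm_{n,j}=P_n\be_j$. Divide row $i$ by $c_{n,i}$ and let $n\to\infty$. This yields
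\[
(\cA m_{l,j})^i\le D_{ij}\quad(i\ne j),\qquad(\cA m_{l,j})^j\le\Pi_j\quad\text{on }(0,\infty).
\]
By \eqref{eq:A}, $\cA m_{l,j}=l\,\cA k_j+\int_{\|y\|>1/l}\cA y\,\Lambda_j(dy)$. Now let $l\to\infty$. The first term forces $\cA k_j=\sigma_j\be_j\delta_0$ for some $\sigma_j\ge0$, that is, $k_j=\sigma_jR\be_j$. The second gives (c) for the image $\nu_j$ of $\Lambda_j$ under $\cA$. Condition (d) holds because $(Q_j,\Lambda_j)$ is a L\'evy pair. Finally $g_0=R*\mu$ with $\mu=\cA g_0$, and Lemma \ref{lem:basic}(c) concludes. \hfill$\Box$

\subsection{Existence, and proof of Theorem \ref{thm:main}}

\begin{Proposition}\label{prop:exist}
For admissible parameters and a deterministic input $\mu$, an affine Volterra process exists.
\end{Proposition}

\noindent\textbf{Proof:} Put $g=R*\mu$. Let $(k_j\otimes k_j,\Lambda_j)$ be as in Lemma \ref{lem:basic}(c), with exponents $\Psi_j$, and write $\Psi=(\Psi_j)_j$. Define the finite measures
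\[
\Lambda^n_j=n^2\delta_{k_j/n}+1_{\{\|y\|>1/n\}}\Lambda_j ,
\]
omitting the first term if $k_j=0$. Their means are the curves \eqref{eq:mn}. The exponents $\Psi^n_j$ of $(0,\Lambda^n_j)$ converge to $\Psi_j$, uniformly on $\{S_sw:s\ge0\}$ for each $w\in\cD_+$.

\smallskip\noindent{\sc Step 1} (\emph{Positivity}). We have $M_n=R*B_n$, where $B_n$ has columns
\[
n\sigma_j\be_j\delta_0+\int_{\|R*\eta\|>1/n}\eta\,\nu_j(d\eta).
\]
By (c), $A+\hat B_n$ again satisfies (a)--(b), with $\Pi_j$ replaced by $\Pi_j-B_{n,jj}$ on $(0,\infty)$ and $D_{ij}$ by $D_{ij}-B_{n,ij}$. So its inverse is the transform of a nonnegative matrix measure $R_n$. Comparing Laplace transforms gives $T_n(R*\eta)=R_n*\eta\ge0$ for every input $\eta$. In particular $T_ng\ge0$, $P_n\ge0$, and $T_ny\ge0$ for $\Lambda^n_j$-almost all $y$.

\smallskip\noindent{\sc Step 2} (\emph{Hawkes approximation}). By \cite{Jac}, there is a marked point process $N^n$, defined up to explosion, with compensator $\sum_jX^{n,j}_t\Lambda^n_j(dy)\,dt$, where
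\begin{equation}\label{eq:Hawkes}
X^n=T_ng+\int S_{-s}T_ny\;N^n(ds,dy)\ge0 .
\end{equation}
Let $\tau_l$ be its $l$th point, and put $x_l(t)=\E[X^n_t1_{\{t\le\tau_l\}}]$ and $x_0=0$. Then $x_l\le T_ng+P_n*x_{l-1}$. By induction $x_l\le g$, so there is no explosion. Adding $M_n*X^n$ to both sides of \eqref{eq:Hawkes} shows that
\[
X^n=g+\int S_{-s}y\;\tilde N^n(ds,dy).
\]
Thus $X^n$ is a factor process with mean $g$ and linear characteristics $(0,\Lambda^n_j)$. By the It\^o isometry, $\E\|\xi^n_t-g\|^2\le C\int_0^te^{-2\gamma s}|g(s)|\,ds$, with $C$ independent of $n$ and $t\le\infty$. By Lemma \ref{lem:basic}(a), for $w\in\cD_+$ the process
\begin{equation}\label{eq:Zn}
\exp\Big(-\pr w{\xi^n_t}-\int_0^t\Psi^n(S_sw)\cdot X^n_s\,ds\Big)
\end{equation}
is a local martingale. It takes values in $[0,1]$, so it is a martingale.

\smallskip\noindent{\sc Step 3} (\emph{Limit}). Regard $X^n$ and $\xi^n_q$, $q\in\mathbb Q_+$, as random measures with the vague topology. They all have mean $g$, so they are jointly tight. Let $(X,(\zeta_q))$ be a limit in law. By lower semicontinuity of the norm, $X$ and $\zeta_q$ take values in $H_+$, and $X$ and the $\zeta_q$ satisfy the same second moment bounds as $X^n$ and the $\xi^n_q$. Moreover $\zeta_q=X$ on $[0,q]$. By uniform integrability, $\zeta_q=\E[X\,|\,\zeta_r,\ r\le q]$.

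The limit $X$ has no atoms and $s\mapsto\Psi(S_sw)$ is continuous. So the bounded martingales \eqref{eq:Zn} pass to the limit at rational times, with $\Psi$ in place of $\Psi^n$. Take the usual augmentation of the filtration generated by $(\zeta_q)$. Then $X$ has a predictable version, $\xi_t=\lim_{q\downarrow t}\zeta_q$ and $\xi_0=g$. The martingale property extends to all times by taking right limits.

By Lemma \ref{lem:basic}(a), the characteristics are absolutely continuous, and $\Psi_{\omega,t}(S_tw)=\Psi(S_tw)\cdot X_t$ a.e.\ for every $w\in\cD_+$. If $(w_l)\subset\cD_+$ separates points, so does $(S_tw_l)$. Parts (b) and (c) of that lemma conclude. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}:} (1) Apply Proposition \ref{prop:char} to the graph of $G$, and then Proposition \ref{prop:adm}.

(2) The first claim is Proposition \ref{prop:exist}. For the second, mix at time $0$ the $d$ processes with inputs $\be_j1_{[0,1]}dt$. Assumption \ref{ass}(i) is clear. If $v\cdot X\ge0$ a.e., then $v\cdot\hat R(p)\be_j\ge0$ for all $j$ and large $p$. Since $\Phi_j(p)\hat R(p)\be_j\to\be_j$, we get $v\ge0$.

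(3) Proposition \ref{prop:ric}, with $b=0$ and $c=\frac12$, provides a unique solution $w=Gf\in\cD$ of \eqref{eq:Ric}. By uniqueness, $G$ commutes with shifts. By Lemma \ref{lem:basic}(a), the left side of \eqref{eq:mart} is a local martingale. It equals $\exp(-\pr{S_tw}{g_t}-\int_0^tf\cdot X\,ds)$, which is at most $1$ by Lemma \ref{lem:inv} and Proposition \ref{prop:ric}. So it is a martingale, and \eqref{eq:explicit} follows. In particular $\E e^{-\pr fX}=\E e^{-\pr{Gf}{R*\mu}}$, which determines the law. For deterministic $\mu$, this law is the $n$-fold convolution of the law with input $\mu/n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:mv}}\label{sec:pfmv}

Write $d\langle\xi,B^i\rangle_t=S_{-t}\ell^i_{\omega,t}\,dt$, with $\ell^i_{\omega,t}\in H$. For $\Gamma_t=\exp(-\pr{S_tw}{g_t})$, the process $\beta$ in \eqref{eq:MV} is $\beta^i_t=-\pr{S_tw}{\ell^i_{\omega,t}}$. Given \eqref{eq:pi}, equation \eqref{eq:MV} says that $\Gamma\le1$ and that $\Gamma_t\exp(-\int_0^t\pi^2\cdot X\,ds)$ is a local martingale. So $(\theta,\pi,w)$ is a closed-form solution if and only if $(\pi^2,w)$ is an explicit pair and
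\begin{equation}\label{eq:ell}
(\theta_i-\pi_i)(t)\sqrt{X^i_t}=\pr{S_tw}{\ell^i_{\omega,t}}\quad\text{a.e.}
\end{equation}

\smallskip\noindent{\sc Step 1} (\emph{(A) implies that $X$ is affine Volterra}). We may assume that $(0,0,0)\in\mathcal T$. Lemmas \ref{lem:contr} and \ref{lem:local} apply to $\cS=\{(\pi^2,w):(\theta,\pi,w)\in\mathcal T\}$. So, for small $\pi,\pi'\in\cD^T$, the corresponding weights lie in $\cD^T$ and
\begin{equation}\label{eq:wlip}
\|w-w'\|_\infty\le\tfrac43(\|\pi\|_\infty+\|\pi'\|_\infty)\|\pi-\pi'\|_\infty .
\end{equation}
The argument with rational shifts in Lemma \ref{lem:local} turns \eqref{eq:ell} into
\begin{equation}\label{eq:ell0}
(\theta_i-\pi_i)(0)\sqrt{X^i_t}=\pr w{\ell^i_{\omega,t}}\quad\text{a.e.}
\end{equation}
Evaluate this on a set of positive measure where $X^i$ is bounded away from $0$ and $\ell^i$ is bounded. With \eqref{eq:wlip}, we find that the pairs $(\theta,\pi)$ satisfy \eqref{eq:quad}. By Lemma \ref{lem:contr}, all small $\pi\in\cD^T$ occur. Hence all small $f\in\cD^T_+$ occur in $\cS$, and Propositions \ref{prop:char} and \ref{prop:adm} apply.

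\smallskip\noindent{\sc Step 2} (\emph{The leverage}). By Proposition \ref{prop:char}, \eqref{eq:ell0} holds for a countable set of weights that separates points. Therefore $\ell^i_{\omega,t}=\sqrt{X^i_t}\,l_i$ a.e., for a fixed $l_i\in H$. The $B^i$ are orthonormal, so Bessel's inequality gives $\sum_i\pr w{\ell^i_{\omega,t}}^2\le Q_{\omega,t}(w,w)$. That is, for each $w\in\cD$,
\[
\sum_iX^i_t\big(\pr w{k_i}^2-\pr w{l_i}^2\big)\ge0\quad\text{a.e.}
\]
By Assumption \ref{ass}(ii), $|\pr w{l_i}|\le|\pr w{k_i}|$ for all $w$. Hence $l_i=\rho_ik_i$ with $|\rho_i|\le1$. The nonzero $k_j$ are linearly independent, so $\ell^i=\rho_i\sqrt{X^i}\,k_i$ is equivalent to the covariation condition in (B).

\smallskip\noindent{\sc Step 3} (\emph{(B) implies (A)}). Let $\mathcal T$ be the set of triples given in the statement. They are closed-form solutions by Theorem \ref{thm:main}(3) and \eqref{eq:ell}, and $S_t\mathcal T=\mathcal T$. Estimate \eqref{eq:wlip} holds for $w=G(\pi^2)$, by Lemmas \ref{lem:contr} and \ref{lem:local}. So for small $\theta\in\cD^T$, the map
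\[
\pi\mapsto\big(\theta_i-\rho_i\pr{S_\cdot G(\pi^2)}{k_i}\big)_i
\]
is a contraction of a small ball of $\cD^T$. Its fixed point shows that $\theta$ occurs.

Finally, let $\rho_j^2\le\frac12$ for all $j$, and let $\theta\in\cD$. Solve \eqref{eq:RicGen} with $f=\theta^2$, $b_j=-2\rho_j\theta_j$ and $c_j=\frac12-\rho_j^2$. Put $\pi_j(t)=\theta_j(t)-\rho_j\pr{S_tw}{k_j}$. Then $w$ solves \eqref{eq:Ric} with $f=\pi^2$, so $w=G(\pi^2)$. \hfill$\Box$

\medskip\noindent\textbf{Remark and conclusion:} The classification is time-homogeneous, although the input is arbitrary. It does not treat the time-dependent diffusion coefficients of \cite{DG}, which are allowed only in Appendix \ref{app}. It also uses second moments, which excludes the hyper-rough models of \cite{AJ}. We leave these two extensions open.

\appendix
\section{Global solutions of the Riccati--Volterra equations}\label{app}

Fix admissible parameters. Let $(k_j\otimes k_j,\Lambda_j)$ be as in Lemma \ref{lem:basic}(c), and let $\cC$ be their cone. By Proposition \ref{prop:exist} and Lemma \ref{lem:inv}, $\cC$ contains every curve $R*\eta$, $\eta\in\cM$, that lies in $H$. In particular it contains each $k_j$ and $\Lambda_j$-almost every $y$.

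\begin{Proposition}\label{prop:ric}
Let $f\ge0$, $c\ge0$ and $b$ be bounded Borel maps $\R_+\to\R^d$, with $f=0$ on $[T,\infty)$. The system
\begin{equation}\label{eq:RicGen}
w^j(t)=f^j(t)+b_j(t)\pr{S_tw}{k_j}-c_j(t)\pr{S_tw}{k_j}^2-\int\chi\big(\pr{S_tw}y\big)\,\Lambda_j(dy)
\end{equation}
has a unique bounded, compactly supported solution such that $\pr{S_tw}{R*\eta}\ge0$ for all $t$ and all inputs $\eta$. It vanishes on $[T,\infty)$ and satisfies $\pr{S_tw}g\ge0$ for all $g\in\cC$. It is continuous if $f,b,c$ are.
\end{Proposition}

\noindent\textbf{Proof:} {\sc Step 1} (\emph{Local solution}). Replace the pairings in the last two terms by their positive parts. The right side is then locally Lipschitz with respect to the $L^2$ norm of $S_tw$. By Picard iteration backward from $T$, there is a unique solution vanishing on $[T,\infty)$, and it can be continued as long as it stays bounded. By Gronwall's lemma, any bounded solution with compact support coincides with it. This proves uniqueness.

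\smallskip\noindent{\sc Step 2} (\emph{Sign}). Put $\phi(x)=\chi(x)/x$ for $x>0$ and $\phi(x)=0$ otherwise. Then $0\le\phi(x)\le\min(1,|x|/2)$. On any interval $[t,T]$ of existence, $w$ solves \eqref{eq:dual} with
\[
m_j(s)=\big(b_j(s)-c_j(s)\pr{S_sw}{k_j}^+\big)k_j-\int\phi\big(\pr{S_sw}y\big)\,y\,\Lambda_j(dy).
\]
This is a bounded measurable function with values in the closure of $\cU_j$. Approximate it in $L^2([t,T];H)$ by uniformly bounded controls. By Gronwall's lemma, the corresponding solutions of \eqref{eq:dual} converge to $w$ in $L^2$. Hence $\pr{S_tw}g\ge0$ for all $g\in\cC$. The positive parts can therefore be removed.

\smallskip\noindent{\sc Step 3} (\emph{Global existence}). Let $z(t)=\sum_j\pr{S_tw}{k_j}\ge0$. By \eqref{eq:RicGen}, $w^j\le C(1+z)$. Since $k_j\ge0$,
\[
z(t)\le C'+C'\sum_j\int_t^T|k_j(s-t)|\,z(s)\,ds .
\]
By the Cauchy--Schwarz inequality and Gronwall's lemma, $z$ is bounded. So $w$ is bounded above, and $0\le\pr{S_tw}y\le C''\|y\|$ for all $y\in\cC$. Inserting this in \eqref{eq:RicGen} bounds $w$ from below. The solution is therefore global. The last claim holds because $t\mapsto S_tw$ is continuous in $L^2$. \hfill$\Box$

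\medskip\noindent\textbf{Remark:} Consider Example 1 of Section \ref{sec:ex} under \eqref{eq:cross}. Let $\theta_j$ be constant, let $\varsigma^j$ be the bounded stabilizer of \cite{DG}, and assume $\rho_j^2\le\frac12$. Take
\[
f^j=\theta_j^21_{[0,T)},\qquad b_j=-2\rho_j\theta_j\varsigma^j,\qquad c_j=(\tfrac12-\rho_j^2)(\varsigma^j)^2 .
\]
Then $\psi^j(T-t)=-\pr{S_tw}{R\be_j}$ is the unique nonpositive continuous solution on $[0,T]$ of the Riccati--Volterra system of \cite[Proposition 4.3]{DG}. This holds for every $T$ and $d$, and with common jumps.

\end{document}
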